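\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Which Access Structures Can a Gaussian Source Realize? Interactive Secret Sharing Against a Scalar or Aligned Eavesdropper}
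\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study secret sharing from non-singular jointly Gaussian observations when the dealer and all participants may speak on an authenticated public channel. Colluding participants follow the protocol, but pool their data with an outside eavesdropper who holds a correlated observation. We determine exactly when the secret capacity is positive, for arbitrary families of authorized and forbidden sets, provided that the eavesdropper's observation is scalar or, more generally, aligned: its non-zero regression matrices on the terminals' observations share one column space. Secret sharing is then impossible if and only if, for some forbidden set, a chain of increasingly noisy versions of the eavesdropper's observation separates the dealer from an authorized set, one group of participants at a time. The converse is a new upper bound valid for all memoryless sources. It shows that two terminals with helpers can have zero key capacity although every cut between them has positive key capacity. The achievability shows that almost every source with scalar observations, however strong the eavesdropper, realizes every threshold smaller than the number of participants.
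\end{abstract}

\section{Introduction}
A secret-sharing scheme \cite{shamir,blakley} lets authorized sets of participants recover a dealer's secret while forbidden sets learn nothing about it. Classical schemes take secure channels from the dealer to the participants for granted. A line of work \cite{zou,cn10,chou,sultana,miller} replaces these channels by noise, or by correlated observations and public communication.

For Gaussian observations, Rana, Chou, and Kwon \cite{rck} found the secret capacity when the observations are scalar and only the dealer speaks. Their formula is positive exactly when every authorized set estimates the dealer's observation better than every forbidden set. This is a severe restriction. If the participants see the dealer's variable through independent noises, then signal-to-noise ratios add, and the structure with minimal authorized sets $\{1,2\}$ and $\{3,4\}$ has zero capacity whatever these ratios are.

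We ask when Gaussian observations can replace the secure channels at all. We therefore let everybody speak, in any number of rounds. We also give an outside eavesdropper a correlated observation, as one must when the observations are measurements of a wireless medium. The question then contains the positivity problem for multiterminal key agreement with helpers and a wiretapper. We answer it for all access structures and all non-singular Gaussian sources with an \emph{aligned} eavesdropper (Definition~\ref{def:aligned}). This class contains every such source in which the eavesdropper observes a scalar. It also contains almost every source in which she has no more coordinates than any terminal.

Our converse alternates between two moves. It weakens the eavesdropper until a group of participants becomes independent of the remaining terminals. It then hands her the data of that group, which tells her nothing new about the secret but may allow her to split off another group. Our achievability scheme runs advantage distillation on products of $k$ independent samples. Products raise normalized correlations to the $k$-th power, so an arbitrarily small difference between two correlations becomes a large ratio. A third terminal can then cancel the eavesdropper's information at a negligible cost in reliability. The two arguments meet because the scheme fails only when the normalized correlations satisfy an ultrametric inequality, and this inequality yields the chain that the converse needs.

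The closest earlier results are the following. For two terminals and finite alphabets, positivity of the key capacity \cite{maurer,ac} is characterized in \cite{ow,ggk} by conditions that range over all block lengths. Explicit answers are known for special families \cite{mw,ggk}. Positive intrinsic information \cite{mw} is necessary, and was recently shown not to be sufficient \cite{pgr}. For many terminals, the capacity is known when the eavesdropper has no observation of her own \cite{cn04}, and bounds are known otherwise \cite{cn04,ga}. Multiterminal sources with secret correlations but no key were found in \cite{acm,ma}, where \cite{ma} classifies a particular discrete family, and a Gaussian example was found in \cite{mk}. In these examples, a key is ruled out by exhibiting a bipartition of the terminals across which no key exists. We show that such bipartitions do not account for all impossible cases. For two Gaussian terminals, one-way key agreement is solved in \cite{wo}, and advantage distillation with linear statistics is used in~\cite{navascues}.

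We borrow several tools. The repetition protocol is Maurer's \cite{maurer}, its analysis by error exponents follows \cite{mw,ggk}, and multiterminal versions appear in \cite{acm,ma}. Replacing the eavesdropper by a degraded or auxiliary variable goes back to \cite{ac,mw,ga}. The role of our third terminal recalls cooperative jamming \cite{ty}. Keys are combined into a secret as in \cite{isn}.

Our contributions are these. (i)~For aligned Gaussian sources, we give a necessary and sufficient condition on the covariance matrix for positive secret capacity. (ii)~For arbitrary memoryless sources, we give a single-letter upper bound that can vanish when all the relevant cut capacities are positive. (iii)~For aligned sources, we show that single cuts do decide feasibility when every set is either authorized or forbidden, and for conference keys. (iv)~For almost every source with scalar observations and $L$ participants, we show that all thresholds below $L$ are feasible, whereas the threshold $L$ fails on a set of sources with non-empty interior. We do not determine the value of the capacity.

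Sections~\ref{sec:not} and~\ref{sec:ps} fix the notation and the model, and Section~\ref{sec:mr} states the results. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the converse and the achievability. Section~\ref{sec:cr} lists what remains open.

\section{Notation}\label{sec:not}
Logarithms are binary, and $\llbracket a,b\rrbracket$ is the set of integers from $a$ to $b$. A set used as a subscript collects the corresponding variables or matrix blocks. For symmetric matrices, $T\preceq T'$ means that $T'-T$ is positive semidefinite. We write $G^{\top}$ for the transpose of $G$, $G^{\otimes k}$ for its $k$-th Kronecker power, and $\|\cdot\|$ for the Euclidean norm. Distances between probability laws are in total variation.

\section{Problem Statement}\label{sec:ps}
The participants form the set $\cL\triangleq\llbracket 1,L\rrbracket$. The dealer has index $0$, and the elements of $\cV\triangleq\{0\}\cup\cL$ are called terminals. Terminal $i$ observes $n$ independent copies of $Y_i\in\R^{d_i}$, and an eavesdropper observes the corresponding copies of $Z\in\R^d$. The case $d=0$, in which she hears only the public channel, is allowed. Except in Theorem~\ref{th:bound}, $(Y_\cV,Z)$ is a zero-mean Gaussian vector with a non-singular covariance matrix.

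An access structure is a pair $(\bA,\bU)$ of non-empty families of subsets of $\cL$, called authorized and forbidden. It is \emph{complete} if $\bA$ is closed under taking supersets and $\bU=2^{\cL}\setminus\bA$, as in \cite{rck}. Incomplete structures cover ramp schemes and participants who act only as helpers.

\begin{definition}
An $(n,R_p)$ strategy consists of the following.
\begin{itemize}
\item Terminal $i$ holds the data $D_i\triangleq(Y_i^n,\Theta_i)$. The private random variables $\Theta_i$ are independent of each other and of the source.
\item The terminals speak in a fixed order, any number of times, on an authenticated public channel. Each message is a bit string of fixed length, computed from the speaker's data and the earlier messages. The transcript $M$ has at most $nR_p$ bits.
\item The dealer computes from $(D_0,M)$ a secret $S$ in a finite set $\cS$.
\item Each $\cA\in\bA$ computes $\widehat S(\cA)$ from $(D_\cA,M)$.
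\end{itemize}
\end{definition}

\begin{definition}
The secret capacity $C_s(\bA,\bU,R_p)$ is the supremum of $\liminf_n\frac1n\log|\cS|$ over sequences of $(n,R_p)$ strategies for which
\begin{align}
\max_{\cA\in\bA}\PP[\widehat S(\cA)\neq S]&\to0,\label{eq:rel}\\
\max_{\cU\in\bU}I(S;M,D_\cU,Z^n)&\to0,\label{eq:sec}\\
\log|\cS|-H(S)&\to0.\label{eq:uni}
\end{align}
\end{definition}

Regress $Z$ on $Y_\cV$ and whiten the residual. This changes $Z$ by an invertible linear map, so we may assume that
\begin{equation}\label{eq:model}
Z=\sum_{i\in\cV}G_iY_i+W,
\end{equation}
where $G_i\in\R^{d\times d_i}$ and $W\sim\mathcal N(0,I)$ is independent of $Y_\cV$. We call the $G_i$ the gains and put $G_\cP\triangleq[G_i]_{i\in\cP}$. Let $\Lambda\triangleq\Cov(Y_\cV)^{-1}$, with blocks $\Lambda_{ij}\in\R^{d_i\times d_j}$.

\begin{definition}\label{def:aligned}
The source, or its eavesdropper, is \emph{aligned} if all non-zero gains $G_i$ have the same column space.
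\end{definition}

\begin{remark}
Alignment holds in each of the following cases.
(a)~$d\le1$, with no other condition.
(b)~The source is circularly symmetric complex and $Z$ is one complex scalar, since each gain then has real rank $0$ or $2$.
(c)~All gains have rank $d$, which is true for almost every covariance matrix when $d\le\min_i d_i$.
(d)~$Y_\cL-Y_0-Z$ is a Markov chain, since only $G_0$ can then be non-zero.
\end{remark}

\section{Main Results}\label{sec:mr}
\subsection{Results for general access structures}
\begin{definition}\label{def:iso}
Let $\cU\subseteq\cL$. A set $\cC$ containing the dealer is \emph{$\cU$-isolable} if, for some $r\geq0$, there are sets and symmetric $d\times d$ matrices
\begin{gather}
\cV\setminus\cU=\cV_0\supseteq\cV_1\supseteq\dots\supseteq\cV_r=\cC,\label{eq:chain}\\
I\succeq T_1\succeq\dots\succeq T_r\succeq0,\label{eq:order}
\end{gather}
such that, for every $s\in\llbracket1,r\rrbracket$,
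\begin{equation}\label{eq:cut}
\Lambda_{ij}+G_i^{\top}T_sG_j=0\quad\text{for all } i\in\cV_s,\ j\in\cV_{s-1}\setminus\cV_s.
\end{equation}
\end{definition}

The matrix $T_s$ is the part of her signal-to-noise ratio that the eavesdropper keeps at step $s$. Condition \eqref{eq:cut} says that this part exactly cancels the coupling between the terminals removed at step $s$ and those that remain.

\begin{theorem}\label{th:main}
Assume that the source is aligned. For every $\cU\subseteq\cL$, there is a $\cU$-isolable set $\cC(\cU)$ contained in all the others. For every access structure and every $R_p>0$, we have $C_s(\bA,\bU,R_p)>0$ if and only if
\begin{equation}\label{eq:main}
\cA\cap\cC(\cU)\neq\emptyset\quad\text{for all }\cA\in\bA,\ \cU\in\bU.
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:conv} and~\ref{sec:ach}.
\end{proof}

Taking $\bA=\{\{l\}\}$ and $\bU=\{\cU\}$ shows that $l\in\cC(\cU)$ exactly when the dealer and Participant $l$, helped by everybody else, can generate a key hidden from $\cU$ and the eavesdropper. Thus, for aligned sources, secret sharing is feasible exactly when, against each forbidden set, the dealer can open a secure channel to at least one member of each authorized set. Taking several singletons for $\bA$ settles the positivity of the key capacity of any set of terminals, with any helpers and any compromised terminals. Remark~\ref{rem:alg} explains how to compute $\cC(\cU)$.

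When $d=0$, the set $\cC(\cU)$ is the dealer's connected component in the graph on $\cV\setminus\cU$ with edges $\{i,j\}$ such that $\Lambda_{ij}\neq0$, as one would expect from \cite{cn04}. The substance of Theorem~\ref{th:main} is the case $d\geq1$. Its converse rests on the following bound, which needs neither Gaussianity nor alignment.

\begin{theorem}\label{th:bound}
Consider any memoryless source $(Y_\cV,Z)$. Let $\cA\in\bA$ and $\cU\in\bU$. Take sets as in \eqref{eq:chain} with $0\in\cV_r$ and $\cA\cap\cV_r=\emptyset$, and a Markov chain $Y_\cV-Z-J_1-\dots-J_r$. Then, for every $R_p$,
\begin{equation}\label{eq:bound}
C_s(\bA,\bU,R_p)\le\sum_{s=1}^r I(Y_{\cV_s};Y_{\cV_{s-1}\setminus\cV_s}|J_s,Y_{\cV\setminus\cV_{s-1}}).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

For $r=1$, this is the intrinsic-information bound \cite{mw} across a cut. The next example shows that $r=2$ can beat not only that bound, but the actual key capacity of every cut.

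\begin{example}\label{ex:three}
Let $L=2$, let all observations be scalar, and let
\[
Z=Y_0+Y_1+Y_2+W,\quad
\Lambda=\begin{bmatrix}2&-\theta&-\frac12\\[1pt]-\theta&2&-\frac12\\[1pt]-\frac12&-\frac12&2\end{bmatrix},
\]
with $|\theta|<3/2$. Take $\bA=\{\{1\}\}$ and $\bU=\{\emptyset\}$, so that Participant~2 is a helper. If $\theta\neq1/2$, the first non-trivial step of a chain must remove Participant~2 and use the value $1/2$. Participant~1 can be removed afterwards if and only if $0\le\theta\le1/2$. If $\theta=1/2$, both can be removed at once. Hence,
\[
C_s(\bA,\bU,R_p)=0\iff0\le\theta\le1/2\qquad(R_p>0).
\]

Now merge the helper with the dealer, or with Participant~1. In both two-terminal sources, \eqref{eq:cut} requires $T_1=\theta=1/2$. Therefore, for $0\le\theta<1/2$, both cuts between the dealer and Participant~1 have positive key capacity, and yet these two terminals cannot generate a key.

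The range $1/2<\theta\le11/12$ shows the opposite effect. If the helper discloses $Y_2$, then \eqref{eq:cut} holds with $T_1=\theta$, and there is no key. If she stays silent, then the marginal source has off-diagonal precision $-(\theta+1/8)$ and both gains equal to $\sqrt{25/24}$, and again there is no key. Nor can she share a key with anyone. Nevertheless, the capacity with her help is positive.
\end{example}

\begin{example}
Chains of every length are needed in Definition~\ref{def:iso}. Take scalar observations with $G_i=1$, $\Lambda_{ii}=L+1$, and $\Lambda_{ij}=-\max(i,j)/(L+1)$ for $i\ne j$. The only bipartition of $\llbracket0,j\rrbracket$ across which $\Lambda$ is constant separates $j$ from the rest. Thus, $\cC(\emptyset)=\{0\}$, and a chain that isolates the dealer must remove $L,L-1,\dots,1$ one at a time.
\end{example}

For complete structures, one step is enough. Say that a set of terminals \emph{splits} if it has a partition into non-empty sets $\cB,\cB'$ such that $\Lambda_{\cB\cB'}+G_\cB^{\top}TG_{\cB'}=0$ for some symmetric $T$ with $0\preceq T\preceq I$.

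\begin{corollary}\label{cor:cut}
Assume that the source is aligned and $R_p>0$. A complete access structure has positive secret capacity if and only if $\cV\setminus\cU$ does not split for any maximal $\cU\in\bU$. Likewise, all terminals can agree on a conference key at a positive rate if and only if $\cV$ does not split.
\end{corollary}
\begin{proof}
By Definition~\ref{def:iso}, $\cC(\cU)=\cV\setminus\cU$ if and only if $\cV\setminus\cU$ does not split. In \eqref{eq:sec}, it suffices to consider maximal forbidden sets. For such a set $\cU$, every $\cU\cup\{l\}$ with $l\in\cL\setminus\cU$ is authorized, and no subset of $\cU$ is. Hence, \eqref{eq:main} holds for $\cU$ if and only if $\cC(\cU)=\cV\setminus\cU$. For conference keys, take $\bA=\{\{l\}:l\in\cL\}$ and $\bU=\{\emptyset\}$.
\end{proof}

\subsection{Results for threshold access structures}
For $t\in\llbracket1,L\rrbracket$, let $\bA_t$ consist of the sets of at least $t$ participants, and let $\bU_t\triangleq2^\cL\setminus\bA_t$.

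\begin{theorem}\label{th:thr}
Let $Y_0,\dots,Y_L,Z$ be scalar. Assume that the gains are non-zero and that the numbers
\[
\tau_{ij}\triangleq-\Lambda_{ij}/(G_iG_j),\qquad0\le i<j\le L,
\]
are distinct. These assumptions hold for Lebesgue-almost every covariance matrix. Then, for every $R_p>0$,
\begin{enumerate}
\item $C_s(\bA_t,\bU_t,R_p)>0$ for every $t\le L-1$;
\item $C_s(\bA_L,\bU_L,R_p)>0$ if and only if $\tau_{0l}\notin[0,1]$ for every $l\in\cL$.
\end{enumerate}
\end{theorem}
\begin{proof}
A set splits if and only if $\tau_{ij}$ takes a single value, lying in $[0,1]$, across one of its bipartitions. If $t\le L-1$ and $|\cU|=t-1$, then $\cV\setminus\cU$ has at least three elements. Every bipartition is then crossed by at least two pairs, so the set does not split. If $t=L$, the sets to examine are the pairs $\{0,l\}$. Both claims now follow from Corollary~\ref{cor:cut}. Finally, $\Lambda$, the gains, and the conditional variance of $Z$ before whitening are smooth coordinates on the covariance matrices. In these coordinates, the assumptions fail only on finitely many algebraic hypersurfaces.
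\end{proof}

Multiplying all gains by a large constant strengthens the eavesdropper but keeps the $\tau_{ij}$ distinct. So she can defeat two honest terminals on an open set of scalar sources, but she can defeat three or more only on a null set.

\section{Converse Proof of Theorem~\ref{th:main}}\label{sec:conv}
We first prove Theorem~\ref{th:bound} and then choose Gaussian auxiliary variables that make every term of \eqref{eq:bound} vanish.

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Put $J_0\triangleq Z$ and $\cW_s\triangleq\cV_{s-1}\setminus\cV_s$. Given a strategy, generate $J_1^n,\dots,J_r^n$ from $Z^n$ memorylessly, with fresh randomness. Define
\[
h_s\triangleq H(S|M,D_{\cV\setminus\cV_s},J_s^n),\qquad s\in\llbracket0,r\rrbracket.
\]
By \eqref{eq:sec} and \eqref{eq:uni}, $h_0\geq\log|\cS|-o(1)$. Since $\cA\subseteq\cV\setminus\cV_r$, Fano's inequality and \eqref{eq:rel} give $h_r\le1+o(1)\log|\cS|$.

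For $s\ge1$, let $E_s\triangleq(D_{\cV\setminus\cV_{s-1}},J_s^n)$. Then,
\begin{align*}
h_{s-1}&\stackrel{(a)}{\le}H(S|M,E_s)\\
&=h_s+I(S;D_{\cW_s}|M,E_s)\\
&\stackrel{(b)}{\le}h_s+I(D_{\cV_s};D_{\cW_s}|M,E_s)\\
&\stackrel{(c)}{\le}h_s+I(D_{\cV_s};D_{\cW_s}|E_s)\\
&\stackrel{(d)}{=}h_s+nI(Y_{\cV_s};Y_{\cW_s}|J_s,Y_{\cV\setminus\cV_{s-1}}).
\end{align*}
Step $(a)$ uses the Markov chain $(S,M,D_\cV)-J_{s-1}^n-J_s^n$. Step $(b)$ uses that $S$ is a function of $(D_0,M)$ and that $0\in\cV_s$.

For $(c)$, let $M'$ be one message and $M^-$ the messages before it. Given $(M^-,E_s)$, the message $M'$ is a function of $D_{\cV_s}$ or a function of $D_{\cW_s}$. In the first case,
\begin{align*}
I(D_{\cV_s};D_{\cW_s}|M^-,E_s)&=I(D_{\cV_s},M';D_{\cW_s}|M^-,E_s)\\
&\geq I(D_{\cV_s};D_{\cW_s}|M',M^-,E_s),
\end{align*}
and the second case is symmetric. Induction over the messages gives $(c)$. Step $(d)$ uses that the source is memoryless and that the private randomness is independent.

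Summing over $s$ bounds $h_0-h_r$. Dividing by $n$ gives \eqref{eq:bound}.
\end{proof}

\begin{lemma}\label{lem:zero}
Consider a Gaussian source, aligned or not. If, for some $\cU\in\bU$, a $\cU$-isolable set is disjoint from some $\cA\in\bA$, then $C_s(\bA,\bU,R_p)=0$ for every $R_p$.
\end{lemma}
\begin{proof}
Take the sets and matrices of Definition~\ref{def:iso}, and put $T_0\triangleq I$. By \eqref{eq:order}, $T_{s-1}^{1/2}x\mapsto T_s^{1/2}x$ is a well-defined contraction on the range of $T_{s-1}^{1/2}$. Extend it by zero to a contraction $F_s$ of $\R^d$. With $J_0\triangleq Z$ and independent standard Gaussian vectors $N_s$, define
\[
J_s\triangleq F_sJ_{s-1}+(I-F_sF_s^{\top})^{1/2}N_s.
\]
By induction from \eqref{eq:model}, $J_s$ is the sum of $T_s^{1/2}G_\cV Y_\cV$ and a standard Gaussian vector independent of $Y_\cV$. The precision matrix of $Y_\cV$ given $J_s$ is therefore $\Lambda+G_\cV^{\top}T_sG_\cV$. Conditioning further on $Y_{\cV\setminus\cV_{s-1}}$ leaves its principal submatrix on $\cV_{s-1}$. By \eqref{eq:cut}, this submatrix is block diagonal with respect to $\cV_s$ and $\cV_{s-1}\setminus\cV_s$. Every term of \eqref{eq:bound} is thus zero.
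\end{proof}

\section{Achievability Proof of Theorem~\ref{th:main}}\label{sec:ach}
Section~\ref{sec:ad} gives a second-moment condition under which two terminals obtain a key. Section~\ref{sec:prod} turns it into a condition on $\Lambda$ and the gains. Section~\ref{sec:merge} shows that the terminals that can share a key with the dealer form an isolable set; only this step uses alignment. Section~\ref{sec:final} assembles the secret.

We say that a sequence of protocols on $n$ samples gives some terminals a \emph{good key} against an adversary if the following three conditions hold. The transcript has $O(n)$ bits. These terminals output bit strings of a common length $\Omega(n)$. Finally, the joint law of the outputs, the transcript, and the adversary's data is within $2^{-\Omega(n)}$ of the law obtained by replacing all outputs with one independent uniform string. By the triangle inequality, a fixed number of such protocols can be composed on disjoint samples with fresh private randomness.

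\subsection{Advantage distillation with a helper}\label{sec:ad}
We use the usual combination of reconciliation and privacy amplification \cite{maurer,ac,bbcm} in the following form. The Appendix recalls the proof.

\begin{lemma}\label{lem:oneway}
Let two terminals and an adversary observe independent copies of $C_1$, $C_2$, and $E$, respectively, where $C_1$ and $C_2$ take finitely many values. If $H(C_1|E)>H(C_1|C_2)$, then the terminals can obtain a good key.
\end{lemma}

\begin{lemma}\label{lem:ad}
Let $m\in\{2,3\}$. Let terminals numbered $1,\dots,m$ observe independent copies of bounded real random variables $\xi_1,\dots,\xi_m$, respectively, and let an adversary observe the copies of $E$. Put $\mu\triangleq\E[\xi_1+\dots+\xi_m|E]$. Suppose that
\begin{equation}\label{eq:crit}
4\sum_{i\in\cB,\,j\notin\cB}\E[\xi_i\xi_j]>\E[\mu^2]
\end{equation}
for every $\cB\subseteq\llbracket1,m\rrbracket$ with $1\in\cB$ and $2\notin\cB$. Then Terminals $1$ and $2$ can obtain a good key.
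\end{lemma}
\begin{proof}
\emph{Weakly biased signs.} Take $\epsilon>0$ with $|\epsilon\xi_i|\le1/2$ for all $i$. Terminal $i$ privately draws a sign $B_i$ with $\PP[B_i=1|\xi_i]=(1+\epsilon\xi_i)/2$. For $v\in\{-1,1\}$, put
\begin{align*}
p_v(E)&\triangleq\PP[B_1=\dots=B_m=v|E]\\
&=2^{-m}\,\E\Big[\prod_i(1+\epsilon v\xi_i)\Big|E\Big]\in[4^{-m},1].
\end{align*}
Let $\beta\triangleq2\E[\sqrt{p_1(E)p_{-1}(E)}]\le1$. For $\cB\ni1$, let $q_\cB>0$ be the probability that $\{i:B_i=B_1\}=\cB$. With $\kappa\triangleq\sum_{i<j}\E[\xi_i\xi_j]$, an expansion in $\epsilon$ gives
\begin{align*}
2^{m-1}\beta&=1+\epsilon^2\big(\kappa-\tfrac12\E[\mu^2]\big)+O(\epsilon^3),\\
2^{m-1}q_\cB&=1+\epsilon^2\Big(\kappa-2\sum_{i\in\cB,\,j\notin\cB}\E[\xi_i\xi_j]\Big).
\end{align*}
By \eqref{eq:crit}, we can fix $\epsilon$ such that $q\triangleq\max_{\cB\not\ni2}q_\cB<\beta$.

\emph{Repetition.} Take a block of $N$ copies, indexed by $t$. Terminal~1 draws a uniform sign $C$ and publishes $V_t\triangleq CB_{1,t}$ for all $t$. Each Terminal $i\geq2$ announces whether $V_tB_{i,t}$ is constant in $t$. The block is accepted if all of them say yes. In that case, put $C_1\triangleq C$ and $C_2\triangleq V_1B_{2,1}$. Otherwise, put $C_1=C_2=0$.

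\emph{Analysis of reliability.} We have $C_1\ne C_2$ exactly when $\{i:B_{i,t}=B_{1,t}\}$ equals the same set $\cB\not\ni2$ for all $t$. This has probability at most $2q^N$. By Fano's inequality,
\begin{equation}\label{eq:bob}
H(C_1|C_2)=O(Nq^N).
\end{equation}

\emph{Analysis of security.} Let $E'$ consist of $E^N$, $V^N$, and the announcements. Given $E^N$, the probability that $C=c$, that $V^N=v^N$, and that the block is accepted is at least $\frac12\prod_tp_{cv_t}(E_t)$. The binary entropy of $p$ is at least $2\min(p,1-p)$. Hence,
\begin{align*}
H(C_1|E')&\geq\sum_{v^N}\E\Big[\min_{c=\pm1}\prod_tp_{cv_t}(E_t)\Big]\\
&=\beta^N\,\widetilde\E\big[2^{-\frac12|\sum_t\ell_t|}\big].
\end{align*}
Here, $\ell_t\triangleq\log(p_{v_t}(E_t)/p_{-v_t}(E_t))$. Under $\widetilde\E$, the pairs $(v_t,E_t)$ are independent, each with density $\sqrt{p_1p_{-1}}/\beta$ with respect to the product of counting measure and the law of $E$. The $\ell_t$ are then independent and symmetric, with $|\ell_t|\le2m\le6$. Thus, $\widetilde\E|\sum_t\ell_t|\le6\sqrt N$, and Jensen's inequality gives
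\begin{equation}\label{eq:eve}
H(C_1|E')\geq\beta^N2^{-3\sqrt N}.
\end{equation}
Since $q<\beta$, \eqref{eq:bob} and \eqref{eq:eve} give $H(C_1|E')>H(C_1|C_2)$ for some fixed $N$. Apply Lemma~\ref{lem:oneway} to independent blocks.
\end{proof}

Note that nothing is required of the set $\cB=\{1,2\}$. The helper may disagree with both other terminals in almost all accepted blocks.

\subsection{Products of Gaussian samples}\label{sec:prod}
Fix $\cU\subseteq\cL$ until Section~\ref{sec:final}. Call a non-empty set $\cP\subseteq\cV\setminus\cU$ \emph{linked} if its members can obtain a good key against $(D_\cU,Z^n)$, with all terminals allowed to speak.

Singletons are linked, by private randomness. If two linked sets intersect, then their union is linked: generate the two keys independently, truncate them to the same length, and let a common member publish their modulo-two sum. Consequently, the maximal linked sets partition $\cV\setminus\cU$.

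\begin{lemma}\label{lem:tensor}
Let $m\in\{2,3\}$, and let $\cP_1,\dots,\cP_m$ be disjoint linked sets. Suppose that, for some $k\geq1$, there are real vectors $u_1,\dots,u_m$ of the appropriate dimensions such that
\begin{equation}\label{eq:tensor}
4\sum_{i\in\cB,\,j\notin\cB}u_i^{\top}(-\Lambda_{\cP_i\cP_j})^{\otimes k}u_j>\Big\|\sum_{i=1}^mG_{\cP_i}^{\otimes k}u_i\Big\|^2
\end{equation}
for every $\cB\subseteq\llbracket1,m\rrbracket$ with $1\in\cB$ and $2\notin\cB$. Then $\cP_1\cup\cP_2$ is linked.
\end{lemma}
\begin{proof}
\emph{Choice of the statistics.} Let $\cW\triangleq\bigcup_i\cP_i$. For $\sigma>0$, define
\[
\Pi\triangleq(Y_{\cV\setminus\cW},\,Y_\cW+\sigma N_\cW),
\]
where each terminal in $\cW$ privately generates its part of the standard Gaussian vector $N_\cW$. Each coordinate of $\Pi$ is known to some terminal, and $\Pi$ contains $Y_\cU$. Put
\begin{align*}
\widetilde Y&\triangleq\sigma^{-2}(Y_\cW-\E[Y_\cW|\Pi]),\\
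\widetilde Z&\triangleq Z-\E[Z|\Pi]=\sigma^2G_\cW\widetilde Y+W.
\end{align*}
The pair $(\widetilde Y,\widetilde Z)$ is independent of $\Pi$, and $\widetilde Y_{\cP_i}$ is a function of $(Y_{\cP_i},\Pi)$. The covariance of $Y_\cW$ given $\Pi$ is $(\Lambda_{\cW\cW}+\sigma^{-2}I)^{-1}$. Therefore, as $\sigma\to0$,
\begin{align*}
\Cov(\widetilde Y)&=\sigma^{-2}I-\Lambda_{\cW\cW}+O(\sigma^2),\\
\Cov(\widetilde Z,\widetilde Y)&=G_\cW+O(\sigma^2),\\
\Cov(\widetilde Z)&=I+O(\sigma^2).
\end{align*}
Let $\overline Z\triangleq\Cov(\widetilde Z)^{-1/2}\widetilde Z$. For $i\neq j$, we obtain
\begin{align*}
\Gamma_{ij}&\triangleq\Cov(\widetilde Y_{\cP_i},\widetilde Y_{\cP_j})\to-\Lambda_{\cP_i\cP_j},\\
\overline G_i&\triangleq\Cov(\overline Z,\widetilde Y_{\cP_i})\to G_{\cP_i}.
\end{align*}
Moreover, $\E[\widetilde Y_{\cP_i}|Z,\Pi]=\overline G_i^{\top}\overline Z$.

On $k$ independent samples, define $E\triangleq(Z^k,\Pi^k)$ and
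\[
\xi_i\triangleq u_i^{\top}(\widetilde Y_{\cP_i,1}\otimes\dots\otimes\widetilde Y_{\cP_i,k}).
\]
With $\mu$ as in Lemma~\ref{lem:ad}, independence of the samples gives
\[
\E[\xi_i\xi_j]=u_i^{\top}\Gamma_{ij}^{\otimes k}u_j,\qquad\E[\mu^2]=\Big\|\sum_i\overline G_i^{\otimes k}u_i\Big\|^2.
\]
Since \eqref{eq:tensor} is strict, we can fix $\sigma>0$ for which \eqref{eq:crit} holds.

\emph{Quantization.} Take increasingly fine finite partitions of $\R$ that generate the Borel sets, and apply them coordinatewise. Replace $\xi_i$ by its conditional expectation given the quantized value of $(Y_{\cP_i}^k,\Pi^k)$. The new variables are bounded, and they converge to $\xi_i$ in $L^2$ by martingale convergence. Both sides of \eqref{eq:crit} are continuous in $L^2$, so \eqref{eq:crit} holds for some fixed quantizer. The adversary's variable $E$ is not quantized.

\emph{Protocol.} Choose a leader in each $\cP_i$, and take $n$ blocks of $k$ samples. The terminals publish the quantized values of $\Pi$. On $O(n)$ other samples, each $\cP_i$ generates a good key. Its members use disjoint parts of this key as one-time pads to send their quantized observations to the leader. The leader of $\cP_i$ can now compute $n$ copies of $\xi_i$.

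Up to distance $2^{-\Omega(n)}$, the pads are ideal. The ciphertexts and the adversary's view of the pad generation are then independent of the $n$ blocks. What she knows about these blocks is a function of the copies of $E$. By Lemma~\ref{lem:ad}, the leaders of $\cP_1$ and $\cP_2$ form a linked set. This set meets both $\cP_1$ and $\cP_2$, so their union is linked.
\end{proof}

\subsection{Structure of the linked sets}\label{sec:merge}
Assume now that the source is aligned. The component of $Z$ orthogonal to the common column space of the gains is independent of $Y_\cV$ and of the other component of $Z$. We discard it; matrices $T_s$ found for the reduced source extend by zero to the original one. From now on, every $G_\cP$ is either zero or has a right inverse $G_\cP^+$.

Call a partition of $\cV\setminus\cU$ \emph{stable} if its distinct blocks satisfy the following conditions.
\begin{itemize}
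\item[(S1)] If $G_\cP=0$ or $G_\cQ=0$, then $\Lambda_{\cP\cQ}=0$.
\item[(S2)] Otherwise, $-\Lambda_{\cP\cQ}=G_\cP^{\top}T_{\cP\cQ}G_\cQ$ for a symmetric matrix $T_{\cP\cQ}$ with $0\preceq T_{\cP\cQ}\preceq I$.
\item[(S3)] If $G_\cP$, $G_\cQ$, $G_\cR$ are non-zero and $c\in\R^d$, then the maximum of $c^{\top}T_{\cP\cQ}c$, $c^{\top}T_{\cP\cR}c$, and $c^{\top}T_{\cQ\cR}c$ is attained at least twice.
\end{itemize}
The matrix in (S2) is unique, and $T_{\cQ\cP}=T_{\cP\cQ}$. Condition (S3) is the ultrametric inequality.

\begin{lemma}\label{lem:stable}
If a partition of $\cV\setminus\cU$ into linked sets is not stable, then the union of two of its blocks is linked. In particular, the partition into maximal linked sets is stable.
\end{lemma}
\begin{proof}
\emph{Two blocks.} Suppose that $\cP\cup\cQ$ is not linked. We show that (S1) and (S2) hold for this pair. By Lemma~\ref{lem:tensor} with $m=2$,
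\begin{equation}\label{eq:pair}
4u^{\top}(-\Lambda_{\cP\cQ})^{\otimes k}v\le\|G_\cP^{\otimes k}u+G_\cQ^{\otimes k}v\|^2
\end{equation}
for all $k$, $u$, and $v$. Take $k=1$. If $G_\cP u=0$, then rescaling $u$ by arbitrary real numbers shows that $u^{\top}\Lambda_{\cP\cQ}=0$. Similarly, $G_\cQ v=0$ implies $\Lambda_{\cP\cQ}v=0$. This proves (S1). When both gains are non-zero, it also proves that $-\Lambda_{\cP\cQ}=G_\cP^{\top}TG_\cQ$ with $T\triangleq-(G_\cP^+)^{\top}\Lambda_{\cP\cQ}G_\cQ^+$.

Next, take $u=(G_\cP^+)^{\otimes k}c$ and $v=-(G_\cQ^+)^{\otimes k}c$ in \eqref{eq:pair}. We get $c^{\top}T^{\otimes k}c\geq0$ for every real vector $c$. For $w\in\mathbb C^d$, apply this to the real and imaginary parts of $w^{\otimes k}$ and add the results. With $w^*$ the conjugate transpose, we obtain
\[
\operatorname{Re}\big((w^*Tw)^k\big)\geq0\quad\text{for every }k\geq1.
\]
A complex number outside $[0,\infty)$ has a power with negative real part. Hence, $w^*Tw\in[0,\infty)$ for all $w$. The real matrix $T$ is therefore symmetric and positive semidefinite. Finally, $k=1$, $u=G_\cP^+c$, and $v=G_\cQ^+c$ give $c^{\top}Tc\le\|c\|^2$. This proves (S2).

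\emph{Three blocks.} Suppose that (S1) and (S2) hold for all pairs and that (S3) fails. We can label three blocks and choose $c$ so that the numbers $t_{ij}\triangleq c^{\top}T_{\cP_i\cP_j}c\geq0$ satisfy $t_{12}>\max(t_{13},t_{23})$. Take
\[
u_1=(G_{\cP_1}^+c)^{\otimes k},\quad u_2=(G_{\cP_2}^+c)^{\otimes k},\quad u_3=-2(G_{\cP_3}^+c)^{\otimes k}.
\]
The right-hand side of \eqref{eq:tensor} is zero. The left-hand side equals $4(t_{12}^k-2t_{13}^k)$ for $\cB=\{1\}$, and $4(t_{12}^k-2t_{23}^k)$ for $\cB=\{1,3\}$. Both are positive for large $k$. By Lemma~\ref{lem:tensor}, $\cP_1\cup\cP_2$ is linked.
\end{proof}

\begin{lemma}\label{lem:chain}
In a stable partition, the block $\cP_0$ that contains the dealer is $\cU$-isolable.
\end{lemma}
\begin{proof}
If $G_{\cP_0}=0$, take $r=1$, $\cV_1=\cP_0$, and $T_1=0$. Then \eqref{eq:cut} holds by (S1).

Assume that $G_{\cP_0}\neq0$. Let $\cV_1$ be the union of the blocks with non-zero gain, and let $T_1=I$. Then \eqref{eq:cut} holds for $s=1$ by (S1). If $\cV_1=\cP_0$, we are done. Otherwise, we continue with the blocks inside $\cV_1$.

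Distinct symmetric matrices have distinct quadratic forms. We can therefore choose $c$ such that $t_{\cP\cQ}\triangleq c^{\top}T_{\cP\cQ}c$ takes different values for different matrices $T_{\cP\cQ}$. Let $t_2>\dots>t_r$ be the distinct values of $t_{\cP_0\cQ}$ for $\cQ\ne\cP_0$, and let $T_2,\dots,T_r$ be the corresponding matrices. For $s\geq2$, obtain $\cV_s$ from $\cV_{s-1}$ by removing the blocks $\cQ$ with $t_{\cP_0\cQ}=t_s$. Then $\cV_r=\cP_0$.

To check \eqref{eq:cut}, let $\cQ$ be removed at step $s\geq2$, and let $\cP$ be a block in $\cV_s$. If $\cP=\cP_0$, then $T_{\cP\cQ}=T_s$ by construction. Otherwise, $t_{\cP_0\cP}<t_s=t_{\cP_0\cQ}$, so (S3) forces $t_{\cP\cQ}=t_s$. By the choice of $c$, we again have $T_{\cP\cQ}=T_s$. Now (S2) gives \eqref{eq:cut}.

To check \eqref{eq:order}, let $\cQ$ and $\cP$ be removed at steps $s\geq2$ and $s+1$, respectively. The three matrices of the triple $\cP_0,\cP,\cQ$ are $T_s$, $T_s$, and $T_{s+1}$. Since (S3) holds for every vector, $T_{s+1}\preceq T_s$. The inequalities $T_2\preceq I$ and $T_r\succeq0$ are part of (S2).
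\end{proof}

\subsection{From keys to a shared secret}\label{sec:final}
For $\cU\subseteq\cL$, let $\cP(\cU)$ be the maximal linked set that contains the dealer. It is $\cU$-isolable by Lemmas~\ref{lem:stable} and~\ref{lem:chain}.

\begin{lemma}\label{lem:share}
If $\cA\cap\cP(\cU)\neq\emptyset$ for all $\cA\in\bA$ and $\cU\in\bU$, then $C_s(\bA,\bU,R_p)>0$ for every $R_p>0$.
\end{lemma}
\begin{proof}
For each $\cU\in\bU$, use a separate set of $\lfloor\alpha n\rfloor$ samples to give $\cP(\cU)$ a good key against $\cU$ and the eavesdropper. For a small enough constant $\alpha>0$, this takes at most $n$ samples and $nR_p$ public bits in total. Let $K_\cU$ be the dealer's outputs, truncated to a common length $\Omega(n)$, and put
\[
S\triangleq\bigoplus_{\cU\in\bU}K_\cU.
\]
Every authorized set contains a holder of each key, so \eqref{eq:rel} holds.

Fix $\cU\in\bU$, and let $E\triangleq(M,D_\cU,Z^n)$. The phases are independent. Hence, up to distance $2^{-\Omega(n)}$, $K_\cU$ is uniform and independent of $E$ and all the other keys jointly. We can thus couple $S$ with a uniform $S'$ independent of $E$ so that $\PP[S\neq S']=2^{-\Omega(n)}$. By Fano's inequality,
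\[
\log|\cS|-H(S|E)\le H(S'|S)\to0.
\]
The left-hand side is the sum of the non-negative quantities $I(S;E)$ and $\log|\cS|-H(S)$. This proves \eqref{eq:sec} and \eqref{eq:uni}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $l$ be a participant in $\cP(\cU)$. By Lemma~\ref{lem:share}, the structure $(\{\{l\}\},\{\cU\})$ has positive capacity. By Lemma~\ref{lem:zero}, every $\cU$-isolable set then contains $l$. Hence, $\cP(\cU)$ is a $\cU$-isolable set contained in all the others, that is, $\cC(\cU)=\cP(\cU)$. Condition \eqref{eq:main} is sufficient by Lemma~\ref{lem:share} and necessary by Lemma~\ref{lem:zero}.
\end{proof}

\begin{remark}\label{rem:alg}
The proof computes $\cC(\cU)$. Start from the partition into singletons. While (S1) or (S2) fails for two blocks, merge them. If only (S3) fails, merge the pair that attains the unique maximum. By the proof of Lemma~\ref{lem:stable}, all blocks stay linked. After at most $L$ merges, the partition is stable. The dealer's block is then both linked and isolable, so it equals $\cC(\cU)$. For scalar $Z$, this takes polynomially many arithmetic operations and comparisons on the entries of $\Lambda$ and the gains.
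\end{remark}

\section{Concluding Remarks}\label{sec:cr}
For non-singular Gaussian sources with an aligned eavesdropper and participants who follow the protocol, we determined which access structures can be realized by public discussion. A chain of degradations of the eavesdropper's observation is the only obstruction. A single cut detects this obstruction for complete access structures, but not in the presence of helpers.

Two questions are left open. First, without alignment, Lemma~\ref{lem:zero} still gives a necessary condition and Lemmas~\ref{lem:tensor} and~\ref{lem:share} still give a sufficient one, but we have not determined the exact criterion. Second, our scheme is designed only to reach a positive rate, which can be extremely small when two normalized correlations are close. We do not know how far the capacity is from the bound \eqref{eq:bound} in that regime.

\appendix[Proof of Lemma~\ref{lem:oneway}]
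Put $a\triangleq H(C_1|C_2)$ and $\delta\triangleq(H(C_1|E)-a)/5>0$. By the Chernoff bound, each of the inequalities
\begin{align}
-\log p(C_1^n|C_2^n)&\le n(a+\delta),\label{eq:typ1}\\
-\log p(C_1^n|E^n)&\geq n(a+4\delta)\label{eq:typ2}
\end{align}
fails with probability $2^{-\Omega(n)}$. Indeed, the summands in \eqref{eq:typ1} are bounded, and \eqref{eq:typ2} concerns the lower tail of non-negative summands with mean $a+5\delta$. No assumption on the alphabet of $E$ is needed.

The first terminal draws and publishes two independent two-universal hash functions, with outputs of $\lceil n(a+2\delta)\rceil$ and $\lfloor n\delta\rfloor$ bits. Toeplitz matrices provide such functions with $O(n)$-bit descriptions. It publishes the first hash of $C_1^n$ and keeps the second as the key.

Given $C_2^n$, at most $2^{n(a+\delta)}$ sequences satisfy \eqref{eq:typ1}. The second terminal therefore recovers $C_1^n$ from the first hash, except with probability $2^{-\Omega(n)}$. The two hashes together form a two-universal hash with at most $n(a+3\delta)+1$ output bits. By \eqref{eq:typ2} and the leftover hash lemma \cite{hill}, their joint value is within $2^{-\Omega(n)}$ of a uniform string independent of $E^n$ and the hash functions. The key is thus good.

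\end{document}
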